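# Assigning Three or More Treatments From Stated Preferences: Optimal Rules and the Cost of Strategy-Proofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to assign one of $K$ treatments when individuals state their preferences strategically. Individuals maximize expected utility. The policymaker knows the joint distribution of outcomes and true rankings, does not know utilities, and maximizes the mean outcome she can guarantee. Kido (2023) derived the optimal rule for $K=2$, showed that it is strategy-proof, and left $K=3$ open. We solve that case. An optimal rule uses at most three lotteries. If outcomes are mean independent of choices given the ranking, it is the best member of an explicit finite list. For every $K$, an optimal menu of lotteries exists and can be approximated on a grid, but for each $K\ge4$ there is no bound on the number of lotteries it requires. With outcomes in $[0,1]$, the largest loss from insisting on ordinal strategy-proofness is exactly $1/6$ for $K=3$ and is $1-\Theta(\log K/K)$ as $K$ grows. Under mean independence and bounded outcomes, a plug-in rule based on a strictly strategy-proof trial has maximum regret $O(n^{-1/2})$ for fixed $K$.

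## 1 Introduction

The effect of a treatment can depend on how much the recipient wants it. A policymaker may therefore wish to use an *individualized treatment rule (ITR)* that conditions on preferences. She can condition only on what individuals tell her, however, and individuals who know the rule will answer in their own interest.

Kido (2023, Proposition 1) solves this problem for two treatments. The optimal ITR either gives everyone the same treatment or lets everyone choose. In both cases it is strategy-proof. The conclusion of that paper proposes extending the model through first-order stochastic dominance and leaves open the form of the optimal ITR for three treatments.

With three treatments, a ranking no longer determines behavior. Someone offered either her second choice or a coin flip between her first and third choices decides according to her cardinal utilities. We assume expected utility maximization and evaluate a rule by its worst-case mean outcome over all utilities consistent with the true rankings. This criterion equals ordinary welfare for two treatments, and for strategy-proof ITRs with any number of treatments. We optimize over all compact menus of lotteries, so the policymaker may ask for more than a ranking.

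Our main result, Proposition 1, solves the three-treatment problem. An optimal menu has at most three lotteries and is offered by an ITR under which truth-telling is never stochastically dominated. If outcomes are mean independent of choices given the ranking, this menu belongs to a finite list built from type shares and conditional mean outcomes. If nobody ranks the treatments in exactly the reverse order of their outcomes, one of eight strategy-proof ITRs is optimal.

We then turn to arbitrary $K$. Proposition 2 approximates the optimum on a grid and, under mean independence, characterizes it by an elimination procedure. Proposition 3 shows that the bound of three lotteries has no analogue for any $K\ge4$. In particular, asking for a ranking can be strictly suboptimal.

Proposition 4 measures what strategy-proofness costs. With outcomes in $[0,1]$, the largest loss is $0$ for two treatments, exactly $1/6$ for three, and $1-\Theta(\log K/K)$ for many. Thus the compatibility of optimality and strategy-proofness is special to two treatments, and it eventually fails almost completely.

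Finally, Proposition 5 bounds the regret of a plug-in rule under mean independence and bounded outcomes, when the data come from a strictly strategy-proof trial.

**Related Literature.** The model and the trial design extend those of Kido (2023), which builds on statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018). Munro (2023) studies treatment rules with costly manipulation of covariates. Kaji (2026) studies preference elicitation in multi-arm trials with noncompliance, with identification as the goal. We assume full compliance.

It is known that a mechanism that is not strategy-proof can be better for the designer however agents play it (Li and Dworczak, 2024). It is also known that cardinal information can help a designer whose goal is ordinal (Carroll, 2018). Our contribution is to find the optimal rule and the size of the gap in the treatment problem. Worst-case evaluation over an agent's utilities is used in delegation by Frankel (2014) and in *Robust Delegation* (2026). The latter distinguishes independent and correlated worst cases, as we do.

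The closest method is that of Lahr and Niemeyer (2024). They relate extreme screening mechanisms to Minkowski decompositions of menus, and obtain menus of at most three lotteries for three alternatives and much richer ones beyond that. We borrow the decomposition idea. Their argument applies to objectives that are linear in the mechanism. A worst-case objective is not, so Proposition 1 first reduces to menus on which it becomes linear. Their results on richness also do not imply Proposition 3, where the policymaker has no distribution over utilities.

Lemma 2 is a form of Gibbard's (1977) analysis of strategy-proof lotteries, written in the language of Edmonds (1970) and Shapley (1971). We do not claim it as new. The averaging step in Proposition 4 resembles arguments that separate submodular from fractionally subadditive functions (Badanidiyuru et al., 2012).

**Organization of Paper.** Section 2 presents the model and the optimal rules. Section 3 considers learning them from data. Section 4 works through an example, and Section 5 concludes. Appendix A contains the proofs.

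## 2 Treatment Assignment Problems With Rankings

### 2.1 Model

Let $\mathcal D=\{1,\dots,K\}$ be the set of treatments, with $K\ge2$. Individual $i$ has an integrable vector of potential outcomes $Y_i=(Y_i(d))_{d\in\mathcal D}$ and a *type* $T_i\in\mathcal T$. A type is a strict ranking $t=(t_1,\dots,t_K)$, listed from best to worst. Its *upper sets* are $S_k(t)=\{t_1,\dots,t_k\}$.

Let $\Delta$ be the set of lotteries over $\mathcal D$. Write $e_d$ for the $d$th unit vector, $1_S=\sum_{d\in S}e_d$, and $p(S)=1_S\cdot p$. We write $p\succeq_t q$ if $p(S)\ge q(S)$ for every upper set $S$ of $t$. A lottery $p\in L$ is *$t$-undominated in $L$* if no other $q\in L$ satisfies $q\succeq_t p$.

An ITR is a map $\delta:\mathcal T\to\Delta$. A *menu* is a nonempty compact set $L\subseteq\Delta$. An individual facing $\delta$ can obtain any lottery in $\delta(\mathcal T)$, so we say that $\delta$ *offers* this menu.

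**Assumption 1** (Expected Utility). Individual $i$ has a utility vector $u_i\in C_{T_i}$, where $C_t=\{u\in\mathbb R^K:u_{t_1}>\dots>u_{t_K}\}$. From a menu $L$, she chooses a lottery $p_i$ that maximizes $u_i\cdot p$.

This assumption is maintained throughout. Welfare is $\mathbb E[Y_i\cdot p_i]$. Let $A_t(L)$ be the closed convex hull of all lotteries that maximize some $u\in C_t$ over $L$. The *guarantee* of $L$ is

$$
W(L)=\mathbb E\Big[\min_{p\in A_{T_i}(L)}X_i\cdot p\Big].\tag{1}
$$

With $X_i=Y_i$, this is the infimum of welfare when utilities may depend arbitrarily on outcomes. We also consider the following restriction.

**Assumption 2** (Mean Independence). For every menu, $\mathbb E[Y_i\mid T_i,p_i]=\mathbb E[Y_i\mid T_i]$.

Under Assumption 2, the infimum of welfare is (1) with $X_i=\mathbb E[Y_i\mid T_i]$. To cover both cases, we call a joint distribution of $(X_i,T_i)$ a *population*. It is *type-determined* if $X_i$ is a function of $T_i$, and then

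$$
W(L)=\sum_{t\in\mathcal T}\min_{p\in A_t(L)}\beta_t\cdot p,\qquad \beta_t=\mathbb E[X_i1\{T_i=t\}].\tag{2}
$$

A menu is *optimal* if it maximizes $W$, and an ITR is optimal if it offers an optimal menu. Let $V$ be the maximum.

**Lemma 1.** *Let $L$ be a menu and $t$ a type.*

(i) *Every maximizer over $L$ of a utility in $C_t$ is $t$-undominated in $L$.*

(ii) *For each $p\in L$, some $t$-undominated $q\in L$ satisfies $q\succeq_t p$. If $L$ is convex, all its $t$-undominated lotteries belong to $A_t(L)$.*

(iii) *We have $A_t(L)=A_t(\operatorname{conv}L)$. For each $x\in\mathbb R^K$, the map $L\mapsto\min_{p\in A_t(L)}x\cdot p$ is upper semicontinuous in the Hausdorff metric. An optimal menu exists.*

**Definition 1.** An ITR $\delta$ is *strategy-proof* if $\delta(t)\succeq_t\delta(t')$ for all $t,t'$. It is *weakly strategy-proof* if each $\delta(t)$ is $t$-undominated in $\delta(\mathcal T)$.

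These are the usual ordinal notions (Bogomolnaia and Moulin, 2001), and they coincide for $K=2$. A strategy-proof ITR has $A_t(\delta(\mathcal T))=\{\delta(t)\}$, so its guarantee equals its welfare.

**Lemma 2.** *An ITR $\delta$ is strategy-proof if and only if there is a nondecreasing submodular set function $f$, with $f(\emptyset)=0$ and $f(\mathcal D)=1$, such that $\delta(t)(S)=f(S)$ for every $t$ and every upper set $S$ of $t$.*

The highest welfare $V_{\mathrm{SP}}$ among strategy-proof ITRs is therefore the value of a linear program in $f$.

**Remark 1** (Two Treatments). For $K=2$, each $A_t(L)$ is a single lottery that type $t$ prefers to the rest of $L$. Hence (1) is the welfare function of Kido (2023), and $V=V_{\mathrm{SP}}$. The feasible pairs $(f(\{1\}),f(\{2\}))$ form the triangle with vertices $(1,0)$, $(0,1)$, and $(1,1)$. These are the two uniform assignments and free choice, the rules in Kido's Proposition 1.

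### 2.2 Optimal Rules for Three Treatments

Let $K=3$, so that $\Delta$ is a planar triangle. We identify utility vectors that differ by a positive scale and an added constant. A *normal* of a polygon is a nonconstant utility vector whose maximizers form an edge. A segment has two opposite normals.

A segment or triangle $Q\subseteq\Delta$ is *inscribed* if $\min_{p\in Q}p_d=0$ for every $d$. Every segment or triangle has exactly one inscribed copy under translation and positive scaling. An inscribed segment or triangle is therefore determined by its normals.

Call $x\in\mathbb R^3$ *contrarian* for $t$ if $x_{t_1}<x_{t_2}<x_{t_3}$.

**Proposition 1.** *Suppose that $K=3$ and Assumption 1 holds.*

(i) *For every population, some optimal menu is a single treatment or the vertex set of an inscribed segment or triangle. This menu is offered by a weakly strategy-proof ITR.*

(ii) *If the population is type-determined, the segment or triangle can be chosen with all its normals in*

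$$
\mathcal N=\{\pm e_1,\pm e_2,\pm e_3\}\cup\{-\beta_t:\beta_t\text{ is contrarian for }t\}.
$$

(iii) *If $X_i$ is contrarian for $T_i$ with probability zero, one of the following eight strategy-proof ITRs is optimal:*

- *give everyone the same treatment (three rules);*
- *give the preferred of two fixed treatments (three rules);*
- *give the top-ranked treatment;*
- *toss a fair coin between the two top-ranked treatments.*

Part (ii) gives the optimal ITR explicitly. The set $\mathcal N$ has at most twelve elements. Each opposite pair defines an inscribed segment, and each triple that positively spans the plane defines an inscribed triangle. The policymaker evaluates (2) at these menus and at the three single treatments, and takes the best. As with two treatments, she needs only type shares and conditional mean outcomes.

The new normals have a simple interpretation. A contrarian type always chooses against the policymaker's interest. An edge with normal $-\beta_t$ offers that type a range of lotteries that all have the same mean outcome. Its choice then does no harm, while other types sort themselves between the endpoints. Section 4 shows that this can beat every strategy-proof ITR.

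### 2.3 Optimal Rules for Any Number of Treatments

Let $\Delta_N$ be the set of lotteries whose probabilities are multiples of $1/N$. For thresholds $v\in\mathbb R^{\mathcal T}$ and $Q\in\{\Delta,\Delta_N\}$, put $Q^0(v)=Q$ and

$$
Q^{j+1}(v)=\big\{p\in Q^j(v):\text{for each }t,\text{ some }q\in Q^j(v)\text{ has }q\succeq_t p\text{ and }\beta_t\cdot q\ge v_t\big\}.
$$

Let $Q^\infty(v)=\bigcap_jQ^j(v)$. A lottery survives a round only if every type has an option that it likes at least as much and that meets its threshold.

**Proposition 2.** *Suppose that Assumption 1 holds, and let $K\ge2$ and $N\ge K(K-1)/2$.*

(i) *For every population, some menu $F\subseteq\Delta_N$ satisfies*

$$
W(F)\ge V-\frac{K(K-1)}{2N}\,\mathbb E\big[\max_dX_i(d)-\min_dX_i(d)\big].\tag{3}
$$

(ii) *If the population is type-determined, then $V=\max\{\sum_tv_t:\Delta^\infty(v)\ne\emptyset\}$, and $\Delta^\infty(v)$ is optimal for every maximizer $v$. With $\Delta_N$ in place of $\Delta$, and each $v_t$ restricted to $\{\beta_t\cdot p:p\in\Delta_N\}$, the same procedure is finite and returns a menu satisfying (3).*

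The menus in Proposition 2 can be large. The next result shows that exact optimality can require this.

**Proposition 3.** *Suppose that Assumption 1 holds. For every $K\ge4$ and every integer $m$, there is a finitely supported population in which every optimal menu has more than $m$ lotteries. For $K\ge5$, the population can be taken to be type-determined.*

Taking $m=K!$ gives a population in which no ITR is optimal, so the policymaker gains by offering more options than there are rankings.

### 2.4 The Cost of Strategy-Proofness

Let $\Lambda_K$ be the supremum of $V-V_{\mathrm{SP}}$ over populations with $X_i\in[0,1]^K$. Remark 1 gives $\Lambda_2=0$.

**Proposition 4.** *Suppose that Assumption 1 holds.*

(i) $\Lambda_3=1/6$.

(ii) *There are absolute constants $0<c<C$ such that, for all $K\ge4$,*

$$
1-C\,\frac{\log K}{K}\le\Lambda_K\le1-c\,\frac{\log K}{K}.
$$

*Both statements remain true if the supremum is restricted to type-determined populations in which every ranking has positive probability.*

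This comparison does not depend on a pessimistic view of strategy-proof rules. The value $V_{\mathrm{SP}}$ is their actual welfare, whereas $V$ is a lower bound on the welfare of the optimal menu. The gap is thus realized whatever the individuals' utilities are.

## 3 Data-Dependent Choice of Menus

Under Assumption 2, the optimal menu depends only on the vectors $\beta_t=\mathbb E[Y_i1\{T_i=t\}]$. Kido's strictly strategy-proof trial extends directly to identify them.

The experimenter announces an injective strategy-proof ITR $\pi$ with $\pi_d(t)\ge\kappa>0$ for all $d$ and $t$. For example, she can give the treatments probabilities proportional to $K,K-1,\dots,1$ in the stated order. By Lemma 1(i), truth-telling is uniquely optimal, so $T_i$ is observed. Treatment $D_i$ is drawn from $\pi(T_i)$ by independent randomization, and $Y_i(D_i)$ is observed. From $n$ iid participants, define

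$$
\widehat\beta_t(d)=\frac1n\sum_{i=1}^n\frac{Y_i(D_i)\,1\{T_i=t,\ D_i=d\}}{\pi_d(t)}.
$$

Let $\widehat W$ be (2) with $\widehat\beta_t$ in place of $\beta_t$. Let $\widehat L$ be a measurably chosen menu that maximizes $\widehat W$ up to an error $\eta\ge0$. For $K=3$, Proposition 1(ii) provides such a menu with $\eta=0$. For general $K$, Proposition 2(ii) provides one with arbitrarily small $\eta$ when outcomes are bounded.

**Proposition 5.** *Suppose that Assumptions 1 and 2 hold, that $|Y_i(d)|\le B$ for all $d$, and that the data come from the trial above. Then*

$$
\mathbb E\big[V-W(\widehat L)\big]\le\eta+B\sqrt{\frac{2K\cdot K!}{\kappa n}}.
$$

The bound is uniform over such populations. For three treatments it equals $6B/\sqrt{\kappa n}$, which has the same rate in $n$ as the two-treatment bound of Kido (2023). We do not claim that its dependence on $K$ is optimal.

## 4 Numerical Illustration

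Consider the following type-determined population. The menu contains treatment 2 and a fair coin between treatments 1 and 3.

| Ranking | Share | $X$ | Choice from the menu | Mean outcome |
|---|---|---|---|---|
| 123 | $1/3$ | $(0,\frac12,1)$ | either option | $1/2$ |
| 321 | $1/3$ | $(1,\frac12,0)$ | either option | $1/2$ |
| 213, 231 | $1/12$ each | $(0,1,0)$ | treatment 2 | $1$ |
| 132, 312 | $1/12$ each | $(1,0,1)$ | the coin | $1$ |

Welfare is $2/3$ for all utilities. The menu is the vertex set of the inscribed segment with normals $-\beta_{123}$ and $-\beta_{321}$.

Now take any strategy-proof ITR. Let $M_d$ and $m_d$ be the largest and smallest probabilities that it ever gives to treatment $d$. Type $(a,b,c)$ receives $a$ with probability $M_a$ and $c$ with probability $m_c$. Welfare is therefore

$$
\frac13-\frac{M_1+M_3-m_1-m_3}{6}+\frac{1+M_2-m_2}{6}.
$$

Since $M_1+M_3\ge1-m_2$ and $m_1+m_3\le1-M_2$, this is at most $1/2$. Giving everyone treatment 2 attains $1/2$. Strategy-proof individualization thus gains nothing here, while the two-option menu gains $1/6$. By Proposition 4(i), that menu is optimal.

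## 5 Conclusion

We derived the rule with the best welfare guarantee for three treatments and expected utility maximizers. It uses at most three lotteries and can be taken to be weakly strategy-proof. Full strategy-proofness can cost one sixth of the outcome range, and with many treatments it can cost nearly all of it.

Some questions remain. For $K\ge4$, our characterization is a fixed point rather than a closed form. Proposition 3 rules out a uniform bound on menu size, but it does not show that a single population needs infinitely many lotteries. It also leaves open whether a bound exists for type-determined populations when $K=4$.

## Appendix A Proofs

Write $h_L(u)=\max_{p\in L}u\cdot p$. By continuity, $h_L(u)=\max_{p\in A_t(L)}u\cdot p$ for every $u$ in the closure $\overline C_t$.

We use the *greedy theorem* (Edmonds, 1970; Shapley, 1971): if $f$ is submodular with $f(\emptyset)=0$, the vector $x$ defined by $x(S_k(t))=f(S_k(t))$ for $k=1,\dots,K$ satisfies $x(S)\le f(S)$ for all $S$.

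### Proof of Lemma 1

Part (i) follows from

$$
u\cdot p=u_{t_K}+\sum_{k<K}(u_{t_k}-u_{t_{k+1}})\,p(S_k(t)).
$$

For the first claim in (ii), maximize $\sum_kq(S_k(t))$ over $\{q\in L:q\succeq_t p\}$.

The second claim is a case of the theorem of Arrow, Barankin, and Blackwell (1953), and we include the argument. Let $q$ be undominated in the convex menu $L$, and let $q^n$ minimize

$$
\sum_{k<K}\exp\{n[q(S_k(t))-p(S_k(t))]\}
$$

over $p\in L$. By the first-order condition, $q^n$ maximizes a utility in $C_t$. The minimum is at most $K-1$, so $q^n(S_k(t))\ge q(S_k(t))-n^{-1}\log(K-1)$ for all $k$. Every limit point of $(q^n)$ thus weakly dominates $q$ and must equal it.

For (iii), the maximizers of $u$ over $\operatorname{conv}L$ are the convex combinations of the maximizers over $L$, and they form the subdifferential $\partial h_L(u)$. This gives the first claim.

The subdifferential of a finite convex function is the closed convex hull of the limits of its gradients at nearby points of differentiability (Rockafellar, 1970, Theorem 25.6). Since $C_t$ is open,

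$$
A_t(L)=\overline{\operatorname{conv}}\{\nabla h_L(u):u\in C_t,\ h_L\text{ is differentiable at }u\}.\tag{4}
$$

If $L_n\to L$ and $u$ is such a point, the maximizers of $u$ over $L_n$ converge to $\nabla h_L(u)$. Hence $\limsup_n\min_{p\in A_t(L_n)}x\cdot p\le x\cdot\nabla h_L(u)$. Taking the infimum over $u$ proves upper semicontinuity. By Fatou's lemma, $W$ is upper semicontinuous on the compact space of menus, so it has a maximizer. ∎

### Proof of Lemma 2

Let $\delta$ be strategy-proof and put $f(S)=\max_t\delta(t)(S)$. This function is nondecreasing and normalized, and it equals $\delta(t)(S)$ on the upper sets of $t$. Given $S$ and $S'$, choose $t$ so that $S\cap S'$ and $S\cup S'$ are upper sets or empty. Then

$$
f(S\cap S')+f(S\cup S')=\delta(t)(S)+\delta(t)(S')\le f(S)+f(S').
$$

The converse is the greedy theorem. ∎

### Proof of Proposition 1

Modulo constants, the six cones $C_t$ are open sectors of $60^\circ$ in a plane. The sector of $t=(a,b,c)$ is bounded by $e_a$ and $-e_c$.

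*Step 1: corners and chords.* Let $L$ be any convex menu. Put $M_d=\max_{p\in L}p_d$, $m_d=\min_{p\in L}p_d$, and

$$
H=\{p\in\Delta:m_d\le p_d\le M_d\text{ for all }d\}.
$$

For $t=(a,b,c)$, let the *corner* $w_t$ give probability $M_a$ to $a$, $m_c$ to $c$, and the rest to $b$. Since

$$
M_a+m_b+m_c\le1\le M_a+M_b+m_c,\tag{5}
$$

we have $w_t\in H$. Also $w_t\succeq_t p$ for all $p\in H$. Thus $t\mapsto w_t$ is strategy-proof and $A_t(H)=\{w_t\}$.

Let $y_t$ minimize $p_c$ among the maximizers of $p_a$ in $L$. Let $z_t$ maximize $p_a$ among the minimizers of $p_c$ in $L$. Both are undominated, so the *chord* $[y_t,z_t]$ lies in $A_t(L)$. We can write

$$
y_t=w_t+s(e_c-e_b),\qquad z_t=w_t+r(e_b-e_a),\tag{6}
$$

where $r,s\ge0$, and $r=0$ if and only if $s=0$. If $x$ is not contrarian for $t$, then $x_c\le x_b$ or $x_b\le x_a$. In that case (6) gives

$$
x\cdot w_t\ge\min\{x\cdot y_t,\,x\cdot z_t\}\ge\min_{p\in A_t(L)}x\cdot p.\tag{7}
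$$

*Step 2: reduction to a polygon.* Now let $L$ be convex and optimal. We construct an optimal polygon $P$, possibly a segment or a point, with at most one normal in each open sector.

For (iii), take $P=H$, which is optimal by (7).

For (ii), take $P=\{p\in\Delta:u\cdot p\le h_L(u)\text{ for all }u\in\mathcal N\}$. Its normals lie in $\mathcal N$. Since $L\subseteq P\subseteq H$, it has the same corners as $L$. There are two cases.

- If $\beta_t$ is contrarian for $t$, then $-\beta_t\in C_t$. The $t$th term of (2) is then $-h_P(-\beta_t)=-h_L(-\beta_t)$ for both menus.
- Otherwise $P$ has no normal in $C_t$, so $A_t(P)$ is a single point. By (6) applied to $P$, this point is $w_t$, and (7) applies.

Hence $W(P)\ge W(L)$.

For (i), take $P=\operatorname{conv}\{y_t,z_t:t\in\mathcal T\}$. Fix $t=(a,b,c)$ and $u\in C_t$. Each of the twelve generating points $q$ maximizes some $v\in\{\pm e_1,\pm e_2,\pm e_3\}$ over $L$. If $v=e_a$, then $y_t\succeq_t q$. If $v=-e_c$, then $z_t\succeq_t q$.

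For any other $v$, the shorter arc from $u$ to $v$ passes through $e_a$ or $-e_c$. In the first case, $e_a=\alpha u+\gamma v$ modulo constants, with $\alpha,\gamma>0$. Then

$$
\alpha\,u\cdot(q-y_t)=e_a\cdot(q-y_t)-\gamma\,v\cdot(q-y_t)\le0.
$$

The second case gives $u\cdot(q-z_t)\le0$ in the same way.

Therefore $h_P(u)=\max\{u\cdot y_t,u\cdot z_t\}$ on $C_t$. It follows that $P$ has at most one normal in $C_t$. By (4), $A_t(P)\subseteq[y_t,z_t]\subseteq A_t(L)$, so $P$ is optimal.

*Step 3: decomposition.* The counterclockwise edge vectors of $P$ sum to zero, where a segment is regarded as having two opposite edges. By Carathéodory's theorem, some two or three of them have a positive combination equal to zero. Subtract the largest possible multiple of that combination and repeat.

Edge vectors determine a polygon up to translation, and they add under Minkowski addition. We thus obtain

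$$
P=g+\sum_j\lambda_jQ_j,
$$

where $g\in\mathbb R^3$, $\lambda_j>0$, and each $Q_j$ is an inscribed segment or triangle whose normals are normals of $P$. Minimizing each coordinate gives $g\ge0$. Summing the coordinates gives $\sum_dg_d+\sum_j\lambda_j=1$.

Choose $n_t\in C_t$ to be the normal of $P$ in that sector if there is one, and arbitrarily otherwise. For $P$ and for each $Q_j$, the set $A_t$ is the face maximizing $n_t$. Faces in a common direction add under Minkowski addition, so

$$
W(P)=\sum_dg_d\,W(\{e_d\})+\sum_j\lambda_j\,W(Q_j).
$$

Some single treatment or some $Q_j$ is therefore optimal. By Lemma 1(iii), we may replace $Q_j$ by its vertex set.

If all normals lie in $\{\pm e_1,\pm e_2,\pm e_3\}$, the inscribed segments are the three sides of $\Delta$. The inscribed triangles are $\Delta$ and $\{p\in\Delta:p_d\le1/2\text{ for all }d\}$. Together with the single treatments, these are the eight rules in (iii).

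*Step 4: the ITR.* Link a vertex to $t$ if it maximizes some utility in $C_t$. The utilities maximized by one vertex form an arc of positive length. Those maximized by any two vertices cover more than a half circle. Those maximized by all vertices cover the whole circle.

By Hall's theorem, we can match the vertices to distinct linked types. Give every remaining type any linked vertex. This ITR offers the whole vertex set, and it is weakly strategy-proof by Lemma 1(i). ∎

### Proof of Proposition 2

(i) Put $k_0=K(K-1)/2$, $\rho(S)=\sum_{j=1}^{|S|}(K-j)$, and

$$
\Pi=\{y\in\mathbb R^K:y(S)\le\rho(S)\text{ for all }S,\ y(\mathcal D)=k_0\}.
$$

Since $\rho(\mathcal D\setminus\{d\})=k_0$ for each $d$, we have $\Pi\subseteq k_0\Delta$. Let $L$ be convex and optimal, and define

$$
F=\big\{x/N:x\in\mathbb Z^K\cap\big((N-k_0)L+\Pi\big)\big\}\subseteq\Delta_N.
$$

For $q\in L$, let $f_q(S)=\lfloor(N-k_0)q(S)+\rho(S)\rfloor$. For distinct $a,b\notin S$, consider

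$$
f_q(S\cup\{a\})+f_q(S\cup\{b\})-f_q(S)-f_q(S\cup\{a,b\}).
$$

Without rounding this equals $1$. With rounding it is an integer greater than $-1$. Hence $f_q$ is submodular, with $f_q(\emptyset)=0$ and $f_q(\mathcal D)=N$.

By the greedy theorem, the integer vector $x^{q,t}$ that agrees with $f_q$ on the upper sets of $t$ belongs to $(N-k_0)q+\Pi$. So $x^{q,t}/N\in F$, and $F$ is nonempty.

Let $x/N$ be $t$-undominated in $F$, and write $x=(N-k_0)p+y$ with $p\in L$ and $y\in\Pi$. By Lemma 1(ii), some $q\in A_t(L)$ has $q\succeq_t p$. For each upper set $S$ of $t$, the integer $x(S)$ is at most $f_q(S)=x^{q,t}(S)$. Thus $x=x^{q,t}$, and

$$
\frac xN=\Big(1-\frac{k_0}N\Big)q+\frac{k_0}N\,q'\quad\text{for some }q\in A_t(L),\ q'\in\Delta.\tag{8}
$$

Together with Lemma 1(i), this proves (3).

(ii) Call a menu $L$ *$v$-stable* if, for each $p\in L$ and each $t$, some $q\in L$ has $q\succeq_t p$ and $\beta_t\cdot q\ge v_t$. In a $v$-stable menu, every $t$-undominated lottery meets the threshold $v_t$. Lemma 1(i) then gives $W(L)\ge\sum_tv_t$.

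The sets $Q^j(v)$ are compact and decreasing, so $Q^\infty(v)$ is $v$-stable whenever it is nonempty. By induction, it contains every $v$-stable subset of $Q$.

By Lemma 1(ii), an optimal convex menu $L$ is $v$-stable for $v_t=\min_{p\in A_t(L)}\beta_t\cdot p$, and these thresholds sum to $V$. This proves the claims for $\Delta$.

For $\Delta_N$, let $v_t$ be the minimum of $\beta_t\cdot p$ over the $t$-undominated lotteries in $F$. Then $F$ is $v$-stable. By (8), $\sum_tv_t$ is at least the right side of (3). The procedure is finite because $\Delta_N$ is finite. ∎

### Proof of Proposition 3

We first take $K=4$. The idea is to reward a kink in $h_L$ and to penalize menus unless that kink is reproduced infinitely often.

*Step 1: a cycle of types.* Each $u\in\overline C_t$ can be written uniquely as a constant plus $\sum_Sx_S1_S$, where $S$ runs over the three proper upper sets of $t$ and $x_S\ge0$. Let $\sigma$ be the sum of these three coordinates. Define linear functions $\xi$ and $\zeta$ on eight cones as follows.

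| $j$ | $t^j$ | $\xi$ | $\zeta$ | Coordinates on the wall shared with the next cone |
|---|---|---|---|---|
| 1 | 1324 | $x_{13}+x_{123}$ | $\sigma$ | $x_1,\ x_{13}$ |
| 2 | 1342 | $x_{13}+x_{134}$ | $\sigma$ | $x_1,\ x_{134}$ |
| 3 | 1432 | $x_{14}+x_{134}$ | $\sigma$ | $x_1,\ x_{14}$ |
| 4 | 1423 | $x_{14}+x_{124}$ | $\sigma$ | $x_1,\ x_{124}$ |
| 5 | 1243 | $x_{124}$ | $\sigma$ | $x_{12},\ x_{124}$ |
| 6 | 2143 | $x_2+x_{124}$ | $\sigma$ | $x_2,\ x_{12}$ |
| 7 | 2134 | $x_2+2x_{123}$ | $x_2+x_{12}+4x_{123}$ | $x_{12},\ x_{123}$ |
| 8 | 1234 | $2x_{123}$ | $4x_1+x_{12}+4x_{123}$ | $x_1,\ x_{123}$ |

The cone after $t^8$ is that of $t^1$. On the first seven listed walls, the two adjacent definitions of $(\xi,\zeta)$ agree. On the eighth, the pair $(\xi,\zeta)$ for $t^1$ becomes $(2\xi,4\zeta)$ for $t^8$.

For each $j$, choose a nonconstant vector $\nu_j\in\mathbb R^4$ annihilated by the linear extensions of $\xi$ and $\zeta$. Their common kernel is spanned by $\nu_j$ and $1_{\mathcal D}$. With $u^*=1_{\{2\}}+1_{\{1,2,3\}}$, define

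$$
\Omega(L)=\sum_{j=1}^8\Big(\max_{p\in A_{t^j}(L)}\nu_j\cdot p-\min_{p\in A_{t^j}(L)}\nu_j\cdot p\Big),
$$

$$
\Gamma(L)=h_L(1_{\{2\}})+h_L(1_{\{1,2,3\}})-h_L(u^*).
$$

*Step 2: a finite menu $F$ with $\Omega(F)=0$ has $\Gamma(F)=0$.* Differences of points in the polytope $A_{t^j}(F)$ are orthogonal to $\nu_j$ and $1_{\mathcal D}$. As linear functions of $u$, they are therefore combinations of $\xi$ and $\zeta$. Hence, for nonconstant $u\in\overline C_{t^j}$,

$$
h_F(u)=p^j\cdot u+\zeta\,\psi_j(\xi/\zeta),
$$

where $p^j$ is fixed and $\psi_j$ is convex and piecewise affine with finitely many kinks.

The ratio $\xi/\zeta$ ranges over $[0,1]$ for $j\le7$ and over $[0,1/2]$ for $j=8$. Let $E_j$ be the set of kinks of $\psi_j$ in the interior of this range. In the relative interior of a listed wall, the restriction of $h_F$ to the wall is nondifferentiable exactly where the ratio is a kink. This can be read from either adjacent cone.

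- On each of the first six walls, the ratio covers $(0,1)$. So $E_1=\dots=E_7$, and we call this set $E$.
- On the seventh wall, the ratio covers $(0,1/2)$. So $E_8=E\cap(0,1/2)$.
- On the eighth wall, the ratio for $t^1$ covers $(0,1)$, and the ratio for $t^8$ is half of it. So $E_8=E/2$.

Thus $E/2\subseteq E$. Since $E$ is finite, it is empty. Consequently $h_F$ is linear on $\overline C_{2134}$. This cone contains $1_{\{2\}}$ and $1_{\{1,2,3\}}$, so $\Gamma(F)=0$.

*Step 3: some menu $L_0$ has $\Omega(L_0)=0$ and $\Gamma(L_0)>0$.* With the convention $0/0=0$, define

$$
k(u)=\begin{cases}
\xi^2/\zeta&\text{on the eight cones of the table},\\
(x_2+2x_{123})^2/(x_2+4x_{123})+x_{23}&\text{on }\overline C_{2314},\\
\sigma&\text{on the other fifteen cones}.
\end{cases}
$$

These formulas agree on all walls. For the listed walls this follows from Step 1, since $(2\xi)^2/(4\zeta)=\xi^2/\zeta$. On the wall between 1234 and 1243 both vanish. On the wall between 2134 and 2314 they coincide. On every other wall both equal $\sigma$.

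The function $k$ is positively homogeneous and unchanged by adding constants to $u$. On each cone it is convex, and it has bounded gradient because $0\le\xi\le\zeta$ and $x_2+2x_{123}\le x_2+4x_{123}$. Across a wall $u_a=u_b$, its gradient jumps by a bounded multiple of $e_a-e_b$. For large $\lambda$, the function

$$
h(u)=k(u)+\lambda\sum_{a<b}|u_a-u_b|
$$

is therefore convex along every line that crosses the walls transversally and one at a time. Such lines are dense, so $h$ is convex by continuity.

Thus $h$ is the support function of a compact convex set $Z\subseteq\{p:p(\mathcal D)=0\}$. Take $L_0=\frac141_{\mathcal D}+\varepsilon Z$, with $\varepsilon>0$ small enough that $L_0\subseteq\Delta$.

On $C_{t^j}$, the quantity $\nu_j\cdot\nabla h$ is constant, so (4) gives $\Omega(L_0)=0$. The terms $|u_a-u_b|$ are linear on each cone, so

$$
\Gamma(L_0)=\varepsilon\,(1+1-9/5)=\varepsilon/5.
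$$

Also, $A_{2341}(L_0)$ and $A_{3214}(L_0)$ are single points, because $h$ is linear on those cones.

*Step 4: the population.* For a positive integer $\theta$, give equal mass to the following nineteen values of $(T_i,X_i)$:

$$
(t^j,\pm\theta\nu_j)\ \ (j=1,\dots,8),\qquad(2341,\,1_{\{2\}}),\qquad(3214,\,1_{\{1,2,3\}}),\qquad(2314,\,-u^*).
$$

Since $u^*\in\overline C_{2314}$, the last group has worst-case outcome $-h_L(u^*)$. Therefore

$$
19\,W(L)\le\Gamma(L)-\theta\,\Omega(L)
$$

for every $L$, with equality at $L_0$.

Suppose that for every $\theta$ some optimal menu $F_\theta$ has at most $m$ lotteries. Then $\Gamma(F_\theta)-\theta\,\Omega(F_\theta)\ge\varepsilon/5$. Since $\Gamma\le2$, we get $\Omega(F_\theta)\to0$.

Along a subsequence, $F_\theta$ converges to a menu $F$ with at most $m$ lotteries. The function $\Gamma$ is continuous, and $\Omega$ is lower semicontinuous by Lemma 1(iii). So $\Gamma(F)\ge\varepsilon/5$ and $\Omega(F)=0$, contradicting Step 2. This proves the claim for $K=4$.

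*Step 5: more treatments.* For $K\ge5$, give treatments $5,\dots,K$ the same outcome as treatment 4. In each ranking $t$, replace 4 by the block $\{4,\dots,K\}$ to obtain a ranking $\tilde t$. Each type in Step 4 has at most two outcome vectors. Ordering the block differently for the two makes the new population type-determined.

Let $\varphi$ be the map that merges the probabilities of treatments $4,\dots,K$, and let $L$ be convex. By Lemma 1(ii), every $t$-undominated point of $\varphi(L)$ has a preimage that is $\tilde t$-undominated in $L$. Hence $A_t(\varphi(L))\subseteq\varphi(A_{\tilde t}(L))$. Merging therefore cannot lower the guarantee, and by Lemma 1(iii) this holds for nonconvex menus too.

Conversely, a menu supported on the first four treatments has the same guarantee in both problems. So merging an optimal menu yields an optimal four-treatment menu with no more lotteries. ∎

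### Proof of Proposition 4

For the upper bounds, we start from any convex menu $L$ and construct a strategy-proof $\delta$. We then bound

$$
\min_{p\in A_t(L)}x\cdot p-x\cdot\delta(t)\tag{9}
$$

uniformly over $t$ and $x\in[0,1]^K$.

*Part (i).* Section 4 gives $\Lambda_3\ge1/6$. For the reverse inequality, it suffices to place each $\delta(t)$ within total variation distance $1/6$ of the chord $[y_t,z_t]$.

Use the notation of Step 1 in the proof of Proposition 1. Give the point $w_t+\alpha(e_b-e_a)+\gamma(e_c-e_b)$ the coordinates $(\alpha,\gamma)$. The chord joins $(r,0)$ and $(0,s)$. A displacement $(\alpha,\gamma)$ with $\alpha,\gamma\ge0$ has total variation $\max\{\alpha,\gamma\}$.

Put $\ell_t=rs/(r+s)$, or $\ell_t=0$ if $r=s=0$. Then $(\ell_t,\ell_t)$ lies on the chord. Since $r+s=(z_t-y_t)_b\le1$, we have $\ell_t\le1/4$. If every $\ell_t\le1/6$, take $\delta(t)=w_t$.

Otherwise some type $(a,b,c)$ has $r,s>1/6$. Then $M_d-m_d>1/6$ for all $d$, and $M_b-m_b>1/3$. By (5), applied with the treatments permuted, both $1-\sum_dm_d$ and $\sum_dM_d-1$ are at least $M_b-m_b$. Hence

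$$
H'=\{p\in\Delta:m_d+\tfrac1{12}\le p_d\le M_d-\tfrac1{12}\text{ for all }d\}
$$

is nonempty. Let $\delta$ assign the corners of $H'$, so that $\delta$ is strategy-proof. For any type $t=(a,b,c)$,

$$
\delta_a(t)=\min\{M_a-\tfrac1{12},\ 1-m_b-m_c-\tfrac16\},\qquad
\delta_c(t)=\max\{m_c+\tfrac1{12},\ 1-M_a-M_b+\tfrac16\}.
$$

By (5), the coordinates $(\alpha,\gamma)$ of $\delta(t)$ lie in $[1/12,1/6]^2$.

If $r=s=0$, or if $\alpha/r+\gamma/s\ge1$, moving toward the origin reaches the chord within distance $1/6$. Otherwise, move in the direction $(1,1)$. This reaches the chord within distance $\ell_t-\min\{\alpha,\gamma\}\le1/4-1/12=1/6$.

*Part (ii), upper bound.* Let $J=\lfloor\frac12\log_2K\rfloor\ge1$ and $M_d=\max_{p\in L}p_d$. For $j=1,\dots,J$, let $H_j=\{d:M_d>2^{-j}\}$. Define $\delta$ as follows.

- With probability $1/2$, assign a uniformly random treatment.
- Otherwise, draw $j$ uniformly and assign the individual's favorite treatment in $H_j$. If $H_j$ is empty, assign treatment 1.

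This is an average of strategy-proof ITRs, so it is strategy-proof. We show that (9) is at most $1-J/(32K)$.

Fix $t$ and $x$. Since $2^{-J-2}\ge J/(32K)$, we may assume that $x\cdot p>1-2^{-J-2}$ for all $p\in A_t(L)$. Let $G=\{d:x_d\ge1/2\}$. Then $p(\mathcal D\setminus G)<2^{-J-1}$ for all $p\in A_t(L)$.

Say that $j$ *fails* if $H_j$ is empty or the favorite treatment $d$ in $H_j$ is outside $G$. In the latter case, let $S$ be the upper set ending at $d$. Some lottery in $L$ gives $d$ probability above $2^{-j}$. By Lemma 1(ii), some $p\in A_t(L)$ then has $p(S)>2^{-j}$. Since $S\cap G\subseteq G\setminus H_j$, we get $p(G\setminus H_j)>2^{-j-1}$. The same inequality holds when $H_j$ is empty.

Every failing $j$ therefore satisfies

$$
\sum_{d\in G}2^jM_d\,1\{2^jM_d\le1\}>\frac12.
$$

When the left side is summed over $j$, each $d$ contributes at most $2$. Hence at most $4|G|$ indices fail.

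If $|G|\le J/8$, at least half the indices do not fail, and $x\cdot\delta(t)\ge1/8$. Otherwise, the uniform draw gives $x\cdot\delta(t)\ge|G|/(4K)\ge J/(32K)$. In both cases $x\cdot\delta(t)\ge J/(32K)$, as required.

*Part (ii), lower bound.* By adjusting $C$, we may assume that $K$ is large. Let $\phi_1=\phi_2=1$ and $\phi_l=\phi_{l-1}+\phi_{l-2}$, and put $\Phi_l=\phi_1+\dots+\phi_l$. Induction gives

$$
\sum_{2\le l'\le l,\ l'\equiv l\ (\mathrm{mod}\ 2)}\phi_{l'}=\Phi_{l-1}\qquad(l\ge2).\tag{10}
$$

Let $m$ be the least integer with $\Phi_m\ge K$, so $m=O(\log K)$. Let $g$ be the largest integer with $m(2g+1)\le K$, so $g+1\ge K/(4m)$.

Label $m(2g+1)$ of the treatments by pairs $(j,l)$, with *block* $j\le2g+1$ and *level* $l\le m$. Let $p^j$ give probability $\phi_l/\Phi_m$ to $(j,l)$ for each $l$. The menu is $\{p^1,\dots,p^{2g+1}\}$.

To draw an individual, choose a block $b$ uniformly. Split the other blocks uniformly into two labeled groups $G_0$ and $G_1$, each of size $g$. Her ranking is built as follows.

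1. Treatment $(b,1)$ comes first.
2. For $l=2,\dots,m$ in turn, the treatments $(j,l)$ with $j\in G_{l\bmod2}$ come next, in a fixed order, followed by $(b,l)$.
3. All remaining treatments come last, in a fixed order.

Her outcome is $1$ at $(b,2),\dots,(b,m)$ and $0$ elsewhere. This population is type-determined.

We claim that $p^b$ dominates each $p^j$ for this individual. An upper set $S$ containing $(b,m)$ has $p^b(S)=1$. For any other upper set $S$ that meets block $j\ne b$, let $l$ be the highest level with $(j,l)\in S$. Then $S$ contains $(b,1),\dots,(b,l-1)$, and (10) gives $p^j(S)=\Phi_{l-1}/\Phi_m\le p^b(S)$. So she chooses $p^b$, and

$$
V\ge1-1/\Phi_m\ge1-1/K.
$$

Now let $\delta$ be strategy-proof, with submodular function $f$ as in Lemma 2. Fix a parity $o\in\{0,1\}$, and put $Q=G_o\cup\{b\}$. For $l\equiv o\pmod2$, let

$$
R_l=Q\times\{l':2\le l'\le l,\ l'\equiv o\ (\mathrm{mod}\ 2)\},
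$$

which is empty for $l<2$. For $2\le l\le m$, all other elements of $R_l$ are ranked above $(b,l)$. By submodularity, the probability of receiving $(b,l)$ is at most $f(R_l)-f(R_l\setminus\{(b,l)\})$.

Conditional on $Q$, the block $b$ is uniform on $Q$. The conditional expectation of this probability is therefore at most

$$
\frac1{g+1}\sum_{j\in Q}\big[f(R_l)-f(R_l\setminus\{(j,l)\})\big]\le\frac{f(R_l)-f(R_{l-2})}{g+1},
$$

again by submodularity. The sum over levels of parity $o$ telescopes to at most $1/(g+1)$. Adding the two parities gives

$$
V_{\mathrm{SP}}\le\frac2{g+1}\le\frac{8m}K.
$$

Finally, scale this population to mass $1-1/K$ and spread the remaining mass over the unused rankings, with zero outcomes. Every ranking now has positive probability, and

$$
V-V_{\mathrm{SP}}\ge\Big(1-\frac1K\Big)\Big(1-\frac{8m+1}K\Big)=1-O\Big(\frac{\log K}K\Big).
$$

∎

### Proof of Proposition 5

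Let $\epsilon_t=\widehat\beta_t-\beta_t$. For every menu $L$, formula (2) gives

$$
\sum_t\min_d\epsilon_t(d)\le\widehat W(L)-W(L)\le\sum_t\max_d\epsilon_t(d).
$$

Applying this to $\widehat L$ and to an optimal menu yields

$$
V-W(\widehat L)\le\eta+\sum_t\big[\max_d\epsilon_t(d)-\min_d\epsilon_t(d)\big]\le\eta+\sqrt2\sum_t\|\epsilon_t\|_2.
$$

Each $\widehat\beta_t(d)$ is unbiased, with variance at most $B^2\,\mathbb P(T_i=t)/(\kappa n)$. Hence $\mathbb E\|\epsilon_t\|_2\le B\sqrt{K\,\mathbb P(T_i=t)/(\kappa n)}$. The result follows from $\sum_t\sqrt{\mathbb P(T_i=t)}\le\sqrt{K!}$. ∎
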